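\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{Aone}{(A.1)}
\newtheorem*{Atwo}{(A.2)}
\newtheorem*{Sone}{(S.1)}
\newtheorem*{Stwo}{(S.2)}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\spc}{\mathcal{S}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\mub}{\boldsymbol{\mu}}
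\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\Labs}{L^{\mathrm{abs}}}

\title{\bf Maximizing the Conditional Variance for Sufficient Dimension Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{conditional variance estimator} (CVE) minimizes the average variance of the response along a subspace and returns the orthogonal complement. Its authors remark that, for standardized predictors, one could maximize the same objective and obtain the reduction itself. We ask which predictor distributions make this true for every link function. With two or more indices, the reduction is always a maximizer if and only if the predictors are normal, and no distribution makes it always the unique maximizer. The only assumption on the predictors is that they have a density. With a single index, maximization succeeds for an infinite dimensional family of normal scale mixtures. The family is defined by a complete monotonicity condition and includes the Student $t$, Laplace and symmetric generalized hyperbolic laws. For these predictors the objective is strictly monotone in the angle to the index, so the population CVE problem has no spurious local minima. Among all normal scale mixtures, the condition is necessary and sufficient for monotonicity under every convex measure of dispersion.
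\end{abstract}

\section{Introduction}

Let $Y$ be a real response and $\X\in\real^p$, $p\ge2$, a vector of predictors related by
\begin{equation}\label{model}
Y=g(\B^T\X)+\epsilon .
\end{equation}
Here the link $g$ is unknown, the error is independent of $\X$, and $\B$ lies in the Stiefel manifold $\spc(p,k)$ of $p\times k$ matrices with orthonormal columns. Sufficient dimension reduction seeks $\spn\{\B\}$, a point of the Grassmann manifold $Gr(p,k)$.

For $\V\in\spc(p,q)$, let $\U\in\spc(p,p-q)$ span the orthogonal complement of $\spn\{\V\}$. Fertl and Bura \cite{FB} compute the variance of $Y$ on each translate of $\spn\{\V\}$ and average over translates, which gives
\begin{equation}\label{objective}
L(\V)=\E\left(\Var(Y\mid \U^T\X)\right).
\end{equation}
Their \textit{conditional variance estimator} is based on minimizing $L$ with $q=p-k$. The minimum is attained at $\spn\{\B\}^\perp$, whatever the distribution of $\X$. In Section 2.1 of \cite{FB} they also mention a direct route, which is to standardize $\X$ and \textit{maximize} $L$ with $q=k$. They set it aside on computational grounds, and none of their theorems depends on it. The idea behind it, that the response varies most along the directions on which it depends, is also the intuition they give for CVE. We ask when this idea is correct.

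Results on the role of the predictor distribution fall into three groups. The first concerns moment based methods, whose linearity condition holds in all directions exactly for elliptical distributions \cite{Eaton}. The second concerns the shape of least squares criteria. For normal predictors, Bietti, Bruna and Pillaud-Vivien \cite{BBP} analyze the criterion \eqref{objective} through Hermite expansions and prove convergence of its gradient flow. Bruna, Pillaud-Vivien and Zweig \cite{BPZ} allow other spherical predictors. They take the link as known and exclude bad local minima outside a band of directions nearly orthogonal to the index. The third group concerns dependence orders. Ansari and Fuchs \cite[Theorems 1.8 and 4.1]{AF} characterize their conditional convex order for normal and Student $t$ vectors. In our notation, that order compares conditional expectations of the threshold links $g=1_{[y,\infty)}$. This is the closest work to our single index theorem, which treats all bounded links and determines all scale mixtures for which the comparison holds.

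The answer to our question depends on the number of indices. For $k\ge2$, the maximization property characterizes the normal distribution (Theorem~\ref{thm:multi}). For $k=1$, it holds for many of the usual heavy tailed distributions (Theorem~\ref{thm:strict}). The relevant condition involves neither the dimension nor any moment of $\X$, and it is exact in the sense of Theorem~\ref{thm:single}.

\section{Motivation}\label{sec:motivation}

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of square integrable random variables. Let $\Pi_\U=\E(\,\cdot\mid\U^T\X)$. The following assumptions are in force throughout.

\begin{Aone}
Model \eqref{model} holds, $\X$ has a Lebesgue density $f_\X$, and $\epsilon$ is independent of $\X$ with mean $0$ and variance $\eta^2<\infty$.
\end{Aone}
\begin{Atwo}
The link $g$ is a bounded Borel function.
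\end{Atwo}

Since $\Pi_\U$ is an orthogonal projection,
\begin{equation}\label{proj}
L(\V)=\eta^2+\|g(\B^T\X)\|_2^2-\|\Pi_\U\, g(\B^T\X)\|_2^2 .
\end{equation}

\begin{remark}
By \eqref{proj}, $L(\V)$ is continuous in $g(\B^T\X)\in L^2$. A weak inequality between values of $L$ that holds for all bounded links therefore holds for all square integrable links.
\end{remark}

\begin{definition}
Let $1\le k\le q\le p-1$. We say that $\X$ has the \textbf{maximization property} $\mathrm{MP}(k,q)$ if, for every $\B\in\spc(p,k)$ and every link $g$, each $\V\in\spc(p,q)$ with $\spn\{\V\}\supseteq\spn\{\B\}$ maximizes $L$ over $\spc(p,q)$.
\end{definition}

The direct route requires $\mathrm{MP}(k,k)$. When $p\ge 2k$, the property $\mathrm{MP}(k,p-k)$ concerns the criterion that CVE minimizes. It says that every reduction $\U^T\X$ with $\U^T\B=\mathbf 0$ is a worst one.

\subsection{The behaviour of $L(\V)$ on a square}

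Standardization is not enough, even for a linear link. Let $\X$ be uniform on $[0,1]^2$, so that its covariance is a multiple of $\I_2$, and let $Y=b_1X_1+b_2X_2+\epsilon$. Take $\V=(\cos\vartheta,\sin\vartheta)^T$ with $|\vartheta|\le\pi/4$.

Given $\U^T\X$, the vector $\X$ is uniform on a chord. The length $\ell$ of the chord is a trapezoidal function of $\U^T\X$, with height $1/\cos\vartheta$, a plateau of length $\cos\vartheta-|\sin\vartheta|$, and two ramps of length $|\sin\vartheta|$. Putting $a=\tan\vartheta$, we obtain
\[
L(\V)-\eta^2=\frac{(b_1\cos\vartheta+b_2\sin\vartheta)^2}{12}\int\ell^3
=\frac{(b_1+b_2a)^2\,(1-|a|/2)}{12}.
\]
The remaining directions follow by exchanging $b_1$ and $b_2$. By the inequality of arithmetic and geometric means, $(1+|a|/4)^2(1-|a|/2)<1$ for $0<|a|\le 1$. Hence, whenever $0<|b_2|\le|b_1|/4$, the unique maximizer of $L$ is the first coordinate axis, and the relevant predictor $X_2$ is dropped.

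\subsection{Two or more indices}

\begin{thm}\label{thm:multi}
Let $2\le k\le q\le p-1$. Then $\X$ has property $\mathrm{MP}(k,q)$ if and only if $\X\sim N_p(\mub,\sigma^2\I_p)$ for some $\mub\in\real^p$ and $\sigma>0$.
\end{thm}

\begin{proof}
If $\X\sim N_p(\mub,\sigma^2\I_p)$ and $\U^T\B=\mathbf 0$, then $Y$ is independent of $\U^T\X$. Thus $L(\V)=\Var(Y)$, the largest possible value.

Conversely, assume $\mathrm{MP}(k,q)$ and put $d=p-q$, so that $1\le d\le p-k\le p-2$. Fix a unit vector $\bb$ and a bounded function $G$ of $\bb^T\X$. Let $\mathcal U=\{\U\in\spc(p,d):\U^T\bb=\mathbf 0\}$. For each $\U\in\mathcal U$ there is a $\B\in\spc(p,k)$ with $\bb\in\spn\{\B\}$ and $\U^T\B=\mathbf 0$, and $G$ is a function of $\B^T\X$. By \eqref{proj}, every $\U\in\mathcal U$ minimizes $\|\Pi_\U G\|_2$ over $\spc(p,d)$. In particular, this norm is constant on $\mathcal U$.

We next show that $\Pi_\U G$ itself does not depend on $\U\in\mathcal U$. Let $\xib\in\real^p$. Because $k\ge2$, we can choose $\B\in\spc(p,k)$ whose span contains both $\bb$ and $\xib$. Choose $\U_0\in\mathcal U$ with $\U_0^T\B=\mathbf 0$. For any $\U\in\mathcal U$, the symmetric bilinear form
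\[
Q(F_1,F_2)=\langle(\Pi_\U-\Pi_{\U_0})F_1,F_2\rangle
\]
is positive semidefinite on the bounded functions of $\B^T\X$, by $\mathrm{MP}(k,q)$. We have just seen that $Q(G,G)=0$. The Cauchy--Schwarz inequality gives $Q(G,F)=0$ for every such function $F$. Taking $F=\cos(\xib^T\X)$ and $F=\sin(\xib^T\X)$, we find that
\[
\E\left(e^{i\xib^T\X}\,\Pi_\U G\right)
\]
is the same for all $\U\in\mathcal U$. As $\xib$ was arbitrary, uniqueness of Fourier transforms yields a single Borel function $h$ such that $\Pi_\U G=h(\X)$ almost surely for each $\U\in\mathcal U$.

Suppose $h(\X)$ is not almost surely constant. Then, for some $c$, the sets $E_1=\{f_\X>0,\,h\le c\}$ and $E_2=\{f_\X>0,\,h>c\}$ have positive Lebesgue measure. Since
\[
\int|E_1\cap(E_2-\ab)|\,d\ab=|E_1|\,|E_2|>0,
\]
there is an $\ab\neq\mathbf 0$ with $|E_1\cap(E_2-\ab)|>0$. As $d\le p-2$, some $\U\in\mathcal U$ satisfies $\U^T\ab=\mathbf 0$. Almost everywhere on $\{f_\X>0\}$, $h$ agrees with a function of $\U^T\x$. Hence $h(\x)=h(\x+\ab)$ for almost every $\x\in E_1\cap(E_2-\ab)$, a contradiction.

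So $\Pi_\U G$ is constant for every $G$ and every $\U\in\mathcal U$. It follows that $\ab^T\X$ and $\bb^T\X$ are independent whenever $\ab\perp\bb$. For orthonormal $\ab,\bb$, the same applies to $\ab+\bb$ and $\ab-\bb$. The Kac--Bernstein theorem states that two independent variables whose sum and difference are independent are normal \cite[Chapter 3]{KLR}. Thus every $\bb^T\X$ is normal, and so is $\X$. Orthogonal directions are uncorrelated, which forces the covariance to be $\sigma^2\I_p$.
\end{proof}

The theorem applies to every invertible affine image of $\X$, so no other linear preprocessing can take the place of normality. Even normality does not make the maximizer unique.

\begin{cor}\label{cor:never}
Let $2\le k\le p-1$. For every $\X$ with a density there are $\B\in\spc(p,k)$ and a nonzero real analytic link vanishing at infinity for which $\spn\{\B\}$ is not the unique maximizer of $L$ on $Gr(p,k)$. Unless $\X\sim N_p(\mub,\sigma^2\I_p)$, they can be chosen so that $\spn\{\B\}$ is not a maximizer at all.
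\end{cor}

\begin{proof}
If $\X$ is not of this form, Theorem~\ref{thm:multi} provides $\B$, $\V$ and $g$ with $L(\V)>L(\B)$. The inequality survives small $L^2$ perturbations of $g$, and polynomials multiplied by $e^{-\|\cdot\|^2}$ are dense in $L^2$ of any finite measure. If $\X\sim N_p(\mub,\sigma^2\I_p)$, we may assume $\mub=\mathbf 0$ and take $g(\mathbf y)=y_1e^{-\|\mathbf y\|^2}$. By symmetry, $\Pi_\U g(\B^T\X)=0$ whenever $\spn\{\V\}$ contains the first column of $\B$. All such $\V$ are maximizers.
\end{proof}

A link as in Corollary~\ref{cor:never} is not constant along any direction on any open set, so the failure is not caused by overstating $k$.

\section{Single Index Models}\label{sec:single}

The proof of Theorem~\ref{thm:multi} needs room in $\spn\{\B\}$ for a second vector. We now let $k=1$, write $\B=\bb$, and show that the conclusion changes. Proofs for this section are in the Appendix. Recall that a smooth function $\varphi$ is \textit{completely monotone} if $(-1)^n\varphi^{(n)}\ge0$ for all $n\ge0$.

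\begin{Sone}
$\X=\mub+\tau^{-1/2}\mathbf N$, where $\mathbf N\sim N_p(\mathbf 0,\I_p)$ and $\tau>0$ is a random variable independent of $\mathbf N$.
\end{Sone}
\begin{Stwo}
Either $\tau$ is constant, or it has a positive smooth density $w$ on $(0,\infty)$ such that $\psi''$ is completely monotone, where
\begin{equation}\label{psi}
\psi(\tau)=-\tau^2\,w'(\tau)/w(\tau).
\end{equation}
\end{Stwo}

Table~\ref{tab} lists examples, with parameters restricted so that $w$ is integrable. Its fifth row consists of the functions that generate Bondesson's hyperbolically completely monotone densities \cite{Bondesson}.

\begin{table}[htbp]
\centering
\caption{Mixing densities and condition (S.2)}\label{tab}
\vspace{0.05in}
\begin{tabular}{llll}
\toprule
Distribution of $\X$ & $w(\tau)\propto$ & $\psi''(\tau)$ & (S.2)\\ \midrule
Student $t_\nu$, $\nu>0$ & $\tau^{\nu/2-1}e^{-\nu\tau/2}$ & $\nu$ & yes\\
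Laplace & $\tau^{-2}e^{-1/\tau}$ & $0$ & yes\\
symmetric generalized hyperbolic & $\tau^ae^{-b\tau-c/\tau}$ & $2b$ & yes\\
lognormal mixture & $\tau^{-1}e^{-(\log\tau)^2/(2\sigma^2)}$ & $1/(\sigma^2\tau)$ & yes\\
product mixture, $c_j,\gamma_j>0$ & $\tau^a\prod_j(1+c_j\tau)^{-\gamma_j}$ & $\sum_j2\gamma_jc_j(1+c_j\tau)^{-3}$ & yes\\
generalized gamma mixture & $\tau^ae^{-\tau^\gamma}$ & $\gamma^2(\gamma+1)\tau^{\gamma-1}$ & iff $|\gamma|\le1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Monotonicity of $L(\V)$}

\begin{thm}\label{thm:strict}
Assume (S.1) and (S.2), let $1\le q\le p-1$, and suppose $g$ is not almost everywhere constant. Then
\[
L(\V)=\lambda(\|\V^T\bb\|),\qquad \V\in\spc(p,q),
\]
where $\lambda$ is continuous on $[0,1]$ and has a continuous, strictly positive derivative on $(0,1)$.
\end{thm}

\begin{cor}\label{cor:opt}
Under the assumptions of Theorem~\ref{thm:strict}:
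\begin{itemize}
\item[(a)] For $q=1$, the unique maximizer of $L$ is $\spn\{\bb\}$, and there is no other local maximizer.
\item[(b)] For $q=p-1$, the only local minimizer of $L$ is $\spn\{\bb\}^\perp$, and every other stationary point is a global maximizer.
\end{itemize}
\end{cor}

Indeed, $\|\V^T\bb\|$ has nonzero gradient on $Gr(p,q)$ wherever it lies in $(0,1)$, and such points are dense. Part (b) concerns the population problem of CVE itself. It holds for any nonsingular scatter matrix, because a linear change of predictors acts on $L$ through a diffeomorphism of $Gr(p,q)$.

Some restriction on the mixing distribution is needed. The contaminated normal model already fails.

\begin{prop}\label{prop:finite}
If (S.1) holds and $\tau$ is nonconstant with finitely many values, then $\mathrm{MP}(1,q)$ fails for every $1\le q\le p-1$.
\end{prop}

\subsection{Exactness of the mixing condition}

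The variance is one of many measures of dispersion along $\spn\{\V\}$.

\begin{definition}
For a convex function $\Phi:\real\to\real$, let
\[
L^\Phi(\V)=\E\,\Phi\big(g(\bb^T\X)\big)-\E\,\Phi\big(\Pi_\U\,g(\bb^T\X)\big).
\]
We write $\Labs$ for the case $\Phi(y)=|y|$.
\end{definition}

For $\Phi(y)=y^2$ this is $L(\V)-\eta^2$. If $g(\bb^T\X)$ is the conditional mean of a class label with values $\pm1$, then $\Labs(\V)$ is twice the increase in Bayes error caused by replacing $\X$ with $\U^T\X$.

\begin{thm}\label{thm:single}
Assume (S.1), and fix $1\le q\le p-1$ and a unit vector $\bb$. The following are equivalent.
\begin{itemize}
\item[(a)] Condition (S.2) holds.
\item[(b)] For every link $g$ and every convex $\Phi$, $L^\Phi(\V)$ is a nondecreasing function of $\|\V^T\bb\|$.
\item[(c)] For every link $g$, each $\V\in\spc(p,q)$ with $\bb\in\spn\{\V\}$ maximizes $\Labs$.
\end{itemize}
\end{thm}

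Nothing is assumed about the law of $\tau$ in (c). For nonconstant $\tau$, the existence, positivity and smoothness of its density are part of the conclusion.

\section{Discussion}

Minimizing and maximizing the conditional variance are not interchangeable. The minimum lies at $\spn\{\B\}^\perp$ for all predictors. With two or more indices, there is no predictor density under which the maximum identifies $\spn\{\B\}$ for all links. The choice made in \cite{FB} for computational reasons is therefore also needed for identification.

With one index, the monotone shape of $L$ known for normal predictors extends to all distributions satisfying (S.1) and (S.2). This includes distributions without a mean, such as the multivariate Cauchy. The proof uses no orthogonal expansion. It differentiates $L^\Phi$ with respect to the angle and writes the derivative as an integral of squares and Bregman divergences, in the manner of entropy dissipation formulas for Markov semigroups \cite{Chafai}. The converse borrows the idea of testing a positive maximum principle from the theory of Markov generators \cite{Courrege}.

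Our results concern the population objective. For $k=1$, two questions remain open. We prove that (S.2) is necessary for $\Labs$, whereas for the variance alone we prove only that it is sufficient and cannot simply be dropped. We also do not know whether any distribution outside the normal scale mixtures has property $\mathrm{MP}(1,1)$.

\section{Appendix}

Assume (S.1) and, without loss of generality, $\mub=\mathbf 0$. The letter $C$ denotes positive constants that may change from line to line. Put
\[
d=p-q,\qquad t=\|\V^T\bb\|,\qquad s=\sqrt{1-t^2},\qquad \Z=\U^T\X.
\]
We can choose the basis $\U$ so that $\bb^T\X=sZ_1+t\tau^{-1/2}N_0$, where $N_0$ is standard normal and independent of $(\tau,\Z)$. Let $W$ be the law of $\tau$, and for $r>0$ let
\[
\nu_r(d\tau)=\tau^{d/2}e^{-r\tau}\,W(d\tau),\qquad M(r)=\int d\nu_r .
\]
Then $\Z$ has density $c_dM(\|\z\|^2/2)$, where $c_d=(2\pi)^{-d/2}$. The law of $\tau$ given $\Z=\z$ is $\nu_r/M(r)$ at $r=\|\z\|^2/2$. We write $\cov_r$ for covariance under $\nu_r/M(r)$.

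The function $H(x,v)=\E g(x+\sqrt v N_0)$ satisfies
\begin{equation}\label{heat}
H_v=\tfrac12H_{xx},\qquad |\partial_x^jH|\le C_j\,v^{-j/2},
\end{equation}
where subscripts on $H$, and on $u$, $m$ and $\Psi$ below, denote partial derivatives. Define
\[
u(x,r,t)=\int H(x,t^2/\tau)\,\nu_r(d\tau),\qquad m(x,r,t)=\frac{u(x,r,t)}{M(r)} .
\]
Then $\Pi_\U g(\bb^T\X)=m(sZ_1,\|\Z\|^2/2,t)$ for $t>0$. Hence $L^\Phi(\V)=\E\Phi(g(\bb^T\X))-I(t)$, where
\[
I(t)=\E\,\Phi\big(\Pi_\U g(\bb^T\X)\big)
\]
depends on $\V$ only through $t$.

The function $I$ is continuous on $[0,1]$, because $g(sZ_1+t\tau^{-1/2}N_0)$ is continuous in $L^2$ as a function of $t$. This is clear for continuous $g$. It follows for general $g$ by approximation, since the law of the argument does not depend on $t$.

The proof of sufficiency rests on three lemmas. The first holds for every $W$.

\begin{lemma}\label{lem:deriv}
If $\Phi\in C^2(\real)$, then $I$ is continuously differentiable on $(0,1)$ and
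\begin{equation}\label{deriv}
I'(t)=-c_d\int_{\real^d}\int_{\|\z\|^2/2}^\infty\Phi''(m)\left(tMm_x^2+m_ru_t\right)dr\,d\z ,
\end{equation}
where the integrand is evaluated at $(sz_1,r,t)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:deriv}]
By \eqref{heat}, $u_t=\int(t/\tau)H_{xx}\,d\nu_r$, so that
\begin{equation}\label{pde}
u_{tr}=-t\,u_{xx}.
\end{equation}
For $t$ in a compact subset of $(0,1)$, \eqref{heat} and the Cauchy--Schwarz inequality give
\begin{equation}\label{bounds}
|u_t|\le CM,\qquad |u_x|\le C\int\tau^{1/2}d\nu_r,\qquad |u_{xx}|+Mm_x^2+M|m_r|\le C|M'| .
\end{equation}
Moreover, $m$ is bounded and $\int_r^\infty|M'|=M(r)$. Both $M(\|\z\|^2/2)$ and $|z_1|\int\tau^{1/2}d\nu_{\|\z\|^2/2}$ are integrable in $\z$, the latter because $\tau^{1/2}Z_1$ is standard normal. We may therefore differentiate under the integral sign:
\[
I'(t)=c_d\int\Phi'(m)\Big(u_t-\frac ts\,z_1u_x\Big)d\z ,
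\]
with the integrand evaluated at $(sz_1,\|\z\|^2/2,t)$.

Let $\Psi(x,r)=\int_r^\infty(\Phi'(m)u_x)(x,\rho,t)\,d\rho$. By \eqref{bounds}, $|\Psi_x|\le CM(r)$ and $|\Psi|\le C\int\tau^{(d-1)/2}e^{-r\tau}dW$. The last bound tends to $0$ as $r\to\infty$. For $d=1$, dominated convergence also shows that $\Psi$ is continuous up to $r=0$. Hence
\[
\frac{\partial}{\partial z_1}\Psi(sz_1,\|\z\|^2/2)=s\Psi_x-z_1\Phi'(m)u_x
\]
has integral zero over $\real^d$, and $I'(t)=c_d\int(\Phi'(m)u_t-t\Psi_x)\,d\z$. Finally, \eqref{pde} and an integration by parts give
\[
t\Psi_x=\int_r^\infty\left(t\,\Phi''(m)Mm_x^2-\Phi'(m)u_{tr}\right)d\rho
=\Phi'(m)u_t+\int_r^\infty\Phi''(m)\left(tMm_x^2+m_ru_t\right)d\rho ,
\]
which proves \eqref{deriv}.
\end{proof}

When $\tau$ has a density $w$, we put $\beta(\tau)=\psi(\tau)/\tau=-\tau w'(\tau)/w(\tau)$. We will use the identities
\begin{equation}\label{ident}
(\tau^2\beta')'=\tau\psi'',\qquad
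\big(\tau^{d/2+1}e^{-r\tau}w\big)'=\big(\tfrac d2+1-r\tau-\beta\big)\,\tau^{d/2}e^{-r\tau}w .
\end{equation}
For $0<\ell\le\infty$, let $\beta_\ell(\tau)=-\int_0^\ell e^{-\tau y}dy$, an increasing function of $\tau$.

\begin{lemma}\label{lem:rep}
Let $w$ be positive, smooth and integrable on $(0,\infty)$, with $\psi''$ completely monotone. Then there are $c\ge0$ and a positive measure $\Lambda$ on $(0,\infty]$ such that
\[
\beta'(\tau)=c+\int\beta_\ell'(\tau)\,\Lambda(d\ell).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
By Bernstein's theorem \cite[Theorem 1.4]{SSV}, a completely monotone function is the Laplace transform of a positive measure on $[0,\infty)$. We can therefore write $\psi''(\tau)=2c+\int_{(0,\infty)}\ell^2e^{-\tau\ell}\Lambda(d\ell)$.

By \eqref{ident}, $\tau^2\beta'$ is nondecreasing, so it has a limit $\kappa\in[-\infty,\infty)$ at $0$. If $\kappa<0$, then $\beta(\tau)\ge\delta/\tau$ near $0$ for some $\delta>0$. This gives $w(\tau)\ge Ce^{\delta/\tau}$ near $0$, contradicting integrability. Thus $\kappa\ge0$, and integrating \eqref{ident} yields
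\[
\tau^2\beta'(\tau)=\kappa+c\tau^2+\int_{(0,\infty)}\int_0^{\tau\ell}ye^{-y}\,dy\,\Lambda(d\ell).
\]
The inner integral equals $\tau^2\beta_\ell'(\tau)$, and $\tau^2\beta_\infty'(\tau)=1$. It remains to set $\Lambda(\{\infty\})=\kappa$.
\end{proof}

The next lemma controls the term of \eqref{deriv} that is not a square.

\begin{lemma}\label{lem:sign}
Assume (S.2) and let $\Phi\in C^2(\real)$ be convex. For all $x\in\real$, $t\in(0,1)$ and $r_0>0$,
\[
J=\int_{r_0}^\infty\Phi''(m)\,m_r\,u_t\,dr\ \ge\ 0 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
If $\tau$ is constant, then $m_r=0$. Otherwise, replace $w$ by $we^{-\varepsilon/\tau}$. This subtracts $\varepsilon/\tau$ from $\beta$ and leaves $\psi''$ unchanged. By \eqref{bounds} and dominated convergence, the corresponding values of $J$ converge to the original one as $\varepsilon\downarrow0$.

We may thus assume that all negative moments of $w$ are finite, and that the nondecreasing function $\beta$ is negative near $0$. Being integrable, $w$ then first increases and afterwards decreases. So $w$ is bounded, $\int|w'|<\infty$, and
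\begin{equation}\label{finite}
\int_{r_0}^\infty\!\int|\beta|\,d\nu_r\,dr=\int\tau^{d/2}e^{-r_0\tau}|w'|\,d\tau<\infty,\qquad \int_{r_0}^\infty yM(y)\,dy<\infty .
\end{equation}

We suppress $x$ and $t$, and put $h(\tau)=H(x,t^2/\tau)$. Since $t\,\partial_th=-2\tau h'$, integration by parts with \eqref{ident} gives
\[
\frac t2\,u_t=-\int\tau h'\,d\nu_r=\int\big(h-m(r)\big)\big(\tfrac d2+1-r\tau-\beta\big)\,d\nu_r=-M(r)\cov_r(h,\,r\tau+\beta).
\]
Directly from the definitions, $\cov_r(h,\tau)=-m_r$ and
\[
R_\ell(r):=-M(r)\cov_r(h,\beta_\ell)=\int_r^{r+\ell}M(y)\big(m(y)-m(r)\big)\,dy .
\]
Write each covariance as half the expected product of increments over two independent draws $\tau_1,\tau_2$. By Lemma~\ref{lem:rep},
\[
\int|\beta_\ell(\tau_1)-\beta_\ell(\tau_2)|\,\Lambda(d\ell)\le|\beta(\tau_1)-\beta(\tau_2)|.
\]
Hence $\int|R_\ell(r)|\Lambda(d\ell)\le C\int|\beta|\,d\nu_r$, and
\[
\frac t2\,u_t=(r+c)Mm_r+\int R_\ell(r)\,\Lambda(d\ell).
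\]
The ratio $|M'|/M$ is the mean of $\nu_r/M(r)$, which decreases in $r$. So $m_r$ is bounded on $[r_0,\infty)$ by \eqref{bounds}. Together with \eqref{finite}, this justifies the two applications of Fubini's theorem that follow. First,
\begin{equation}\label{Jsplit}
\frac t2\,J=\int_{r_0}^\infty(r+c)M\,\Phi''(m)\,m_r^2\,dr+\int\!\int_{r_0}^\infty\Phi''(m)\,m_r\,R_\ell\,dr\,\Lambda(d\ell).
\end{equation}
Second, let $D(a,b)=\Phi(a)-\Phi(b)-\Phi'(b)(a-b)$, which is nonnegative by convexity. We have
\[
\Phi''(m(r))\,m_r(r)\big(m(y)-m(r)\big)=-\frac{\partial}{\partial r}D\big(m(y),m(r)\big).
\]
Integrating first over $\max\{r_0,y-\ell\}<r<y$ gives
\[
\int_{r_0}^\infty\Phi''(m)\,m_r\,R_\ell\,dr=\int_{r_0}^\infty M(y)\,D\big(m(y),\,m(\max\{r_0,y-\ell\})\big)\,dy\ \ge\ 0 .
\]
Both terms of \eqref{Jsplit} are therefore nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
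Take $\Phi(y)=y^2$, so that $\lambda(t)=\E(Y^2)-I(t)$. By Lemmas~\ref{lem:deriv} and \ref{lem:sign},
\[
\lambda'(t)\ge2t\,c_d\int_{\real^d}\int_{\|\z\|^2/2}^\infty Mm_x^2\,dr\,d\z .
\]
Suppose the right side vanishes for some $t\in(0,1)$. By continuity, $u_x(x,r,t)=0$ for all $x$ and all $r>x^2/(2s^2)$. Uniqueness of Laplace transforms and continuity then give $H_x(x,t^2/\tau)=0$ for every $x$ and every $\tau$ in the support of $W$. So $H(\cdot,v)$ is constant for some $v>0$. By completeness of the normal location family, $g$ is almost everywhere constant, contrary to assumption.
\end{proof}

For the negative results we expand about $s=0$, that is, about subspaces containing $\bb$. Let $\mathcal G$ be the space of functions $G(\tau)=\gamma(e^{-1/\tau})$ with $\gamma\in C^1[0,1]$. It contains $C_c^1(0,\infty)$, and $|G|+|\tau G'|\le C\|\gamma\|_{C^1}$. For $G\in\mathcal G$, put
\[
F_G(r)=\int G\,d\nu_r,\qquad \Theta_G(r)=r^{d/2}\int\tau G'\,d\nu_r .
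\]
Since $\Theta_G(r)=\int\tau G'(\tau)\,(r\tau)^{d/2}e^{-r\tau}\,dW$, we have
\begin{equation}\label{theta}
\Theta_G(0+)=\Theta_G(\infty)=0,\qquad \int_0^\infty|\Theta_G'|\,dr\le C\int|\tau G'|\,dW .
\end{equation}

\begin{lemma}\label{lem:local}
\begin{itemize}
\item[(i)] If $\mathrm{MP}(1,q)$ holds, then $\int_0^\infty(F_G/M)\,\Theta_G'\,dr\ge0$ whenever $\gamma$ is a polynomial.
\item[(ii)] If (c) of Theorem~\ref{thm:single} holds, then for every $G\in\mathcal G$ with $F_G\not\equiv0$,
\begin{equation}\label{key}
\int_{\{F_G<0\}}\Theta_G'(r)\,dr\le0 .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
For $\gamma(y)=\sum_j a_jy^j$, take the link $g(y)=\sum_ja_j\cos(\sqrt{2j}\,y)$. At $(x,v)=(0,1/\tau)$ we then have $H=G(\tau)$, $H_x=0$ and $H_{xx}=-2\tau^2G'(\tau)$. Taylor's formula and \eqref{heat} give, for $s\le1/2$,
\[
H\big(sZ_1,(1-s^2)/\tau\big)=G(\tau)-s^2(\tau Z_1^2-1)\,\tau G'(\tau)+O\big(s^3(1+\tau^{1/2}|Z_1|)^3\big),
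\]
with a nonrandom implied constant. Conditioning on $\Z$ yields, in $L^2$,
\begin{equation}\label{expand}
\Pi_\U g(\bb^T\X)=\frac{F_G(\|\Z\|^2/2)-s^2P(\Z)}{M(\|\Z\|^2/2)}+O(s^3),
\end{equation}
where $P(\z)=\int(\tau z_1^2-1)\,\tau G'\,d\nu_{\|\z\|^2/2}$. The average of $z_1^2$ over the sphere $\|\z\|^2=2r$ is $2r/d$, and $\Theta_G'(r)=r^{d/2-1}\int(d/2-r\tau)\,\tau G'\,d\nu_r$. Hence, for bounded $\varphi$,
\begin{equation}\label{polar}
\int\varphi(\|\z\|^2/2)\,P(\z)\,d\z=-C\int_0^\infty\varphi\,\Theta_G'\,dr .
\end{equation}
Under $\mathrm{MP}(1,q)$, the $L^2$ norm of \eqref{expand} is smallest at $s=0$. Taking $\varphi=F_G/M$ in \eqref{polar} gives (i).

Under (c), the $L^1$ norm of \eqref{expand} is smallest at $s=0$. The function $F_G$ is analytic on $(0,\infty)$, so its zeros are isolated. By dominated convergence and \eqref{polar}, $\int\operatorname{sign}(F_G)\,\Theta_G'\,dr\ge0$. This is \eqref{key}, because $\int\Theta_G'\,dr=0$. For general $G$, approximate $\gamma$ by polynomials in $C^1[0,1]$. Then $F_G$ is approximated pointwise and, by \eqref{theta}, $\Theta'_G$ is approximated in $L^1$. So \eqref{key} passes to the limit.
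\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
By Hermite interpolation, there is a polynomial $\gamma$ such that $G(\tau)=-\tau$ and $G'(\tau)=1$ at each atom of $W$. Then $(F_G/M)'=\cov_r(\tau,\tau)>0$ and $\Theta_G>0$. Therefore
\[
\int_0^\infty(F_G/M)\,\Theta_G'\,dr=-\int_0^\infty(F_G/M)'\,\Theta_G\,dr<0,
\]
and $\mathrm{MP}(1,q)$ fails by Lemma~\ref{lem:local}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Assume (a). Lemmas~\ref{lem:deriv} and \ref{lem:sign} show that $I$ is nonincreasing when $\Phi$ is smooth and convex. Every convex $\Phi$ is a locally uniform limit of such functions, so (b) holds. Clearly (b) implies (c).

Now assume (c), and suppose that $\tau$ is not constant. Let $\tau_0\ge0$ be the infimum of the support of $W$. We derive (S.2) from \eqref{key} in three steps: existence of a density, complete monotonicity on $(\tau_0,\infty)$, and the equality $\tau_0=0$.

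\smallskip\noindent\textit{Step 1.}
Let $G_0(\tau)=a_0-e^{-1/\tau}$, with $a_0$ chosen so that $F_{G_0}(1)=0$. Since $(F_{G_0}/M)'=-\cov_r(G_0,\tau)>0$, the function $F_{G_0}$ is negative exactly on $(0,1)$, and
\[
|F_{G_0}(r)|\ge C^{-1}M(r)\min\{1,|r-1|\}.
\]
Fix $0<a<a'<\infty$ such that $W((0,a^*])>0$, where $a^*=\max\{a,\tau_0\}$. This is true for every $a>\tau_0$, and for every $a>0$ if $\tau_0$ is an atom. It implies $e^{-a^*r}\le CM(r)$. For $G\in C_c^1(a,a')$ we therefore have $|F_G|+|F_G'|\le C\|G\|_{L^1(W)}M$. If also $F_G(1)=0$, then
\[
|F_G(r)|\le C\|G\|_{L^1(W)}M(r)\min\{1,|r-1|\}.
\]
When $\|G\|_{L^1(W)}$ is below a fixed threshold, it follows that $\{F_{G_0\pm G}<0\}=(0,1)$. Then \eqref{key} gives $\Theta_{G_0}(1)\pm\Theta_G(1)\le0$. By homogeneity,
\[
\Big|\int G'\,\tau\,d\nu_1\Big|\le C\|G\|_{L^1(W)} .
\]
We obtained this bound on the kernel of the $L^1(W)$-continuous functional $G\mapsto F_G(1)$. It therefore holds on all of $C_c^1(a,a')$, with a larger constant.

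By duality, the measure $\tilde\nu=\tau\nu_1$ satisfies $\tilde\nu'=\phi\,\tilde\nu$ on $(a,a')$ in the sense of distributions, for some bounded Borel function $\phi$. A measure whose derivative is a measure has a locally bounded density. The equation then shows that this density is locally Lipschitz, and either positive throughout $(a,a')$ or identically zero there. In particular, $\tau_0$ is not an atom. Letting $a\downarrow\tau_0$ and $a'\uparrow\infty$, we conclude that $W$ has a positive, locally Lipschitz density $w$ on $(\tau_0,\infty)$. The function $\beta=-\tau w'/w$ is locally bounded on this interval.

\smallskip\noindent\textit{Step 2.}
For $r_0\ge0$ and $\chi\in C_c^\infty(\tau_0,\infty)$, let $G=\chi\,e^{r_0\tau}\tau^{-d/2}/w$. This function is Lipschitz with compact support, so \eqref{key} extends to it by mollification and \eqref{theta}. Using \eqref{ident},
\begin{align}
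F_G(r)&=\int\chi\,e^{-(r-r_0)\tau}d\tau,\notag\\
\Theta_G(r)&=r^{d/2}\int\chi\,\big(r\tau+\beta-\tfrac d2-1\big)\,e^{-(r-r_0)\tau}d\tau.\label{thetachi}
\end{align}
The function $S_G(r)=r^{1-d/2}\,\Theta_G'(r)$ is continuous on $[0,\infty)$, and
\begin{equation}\label{S}
S_G(r_0)=\int\chi\,\Big[\big(\tfrac d2-r_0\tau\big)\big(r_0\tau+\beta-\tfrac d2-1\big)+r_0\tau\Big]d\tau .
\end{equation}
Take $\chi=\zeta^{(n)}$, where $\zeta\in C_c^\infty(\tau_0,\infty)$ is nonnegative and nonzero. Let $n\ge1$ be arbitrary if $r_0=0$, and even if $r_0>0$. Then
\begin{equation}\label{Fzeta}
F_G(r)=(r-r_0)^n\int\zeta\,e^{-(r-r_0)\tau}d\tau
\end{equation}
vanishes at $r_0$ and is positive elsewhere on $[0,\infty)$. We claim that
\begin{equation}\label{pmp}
S_G(r_0)\le0 .
\end{equation}
To see this, construct $G_1$ in the same way from a nonzero $\chi_1\ge0$ supported to the right of the support of $\zeta$. Then $F_{G_1}>0$ and $F_G/F_{G_1}\to\infty$ as $r\to\infty$. So the sets $\{F_G-\delta F_{G_1}<0\}$ have positive measure and shrink to $r_0$ as $\delta\downarrow0$. If \eqref{pmp} were false, $S_G-\delta S_{G_1}$ would be positive on this set for small $\delta$. That contradicts \eqref{key} for $G-\delta G_1$.

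For $r_0=0$, \eqref{S} and \eqref{pmp} give $\int\zeta^{(n)}\beta\le0$. Thus $(-1)^{n-1}\beta^{(n)}$ is a positive measure for every $n\ge1$. It follows that $\beta$ and $w$ are smooth and that $\beta'$ is completely monotone on $(\tau_0,\infty)$.

For $r_0>0$ and even $n\ge4$, the polynomial terms in \eqref{S} integrate to zero, leaving $\int\zeta^{(n)}(\frac d2\beta-r_0\psi)\le0$. Letting $r_0\to\infty$, we obtain
\begin{equation}\label{even}
\psi^{(n)}\ge0\quad\text{for all even }n\ge4 .
\end{equation}
For $n\ge2$, $|\beta^{(n)}|$ is monotone and integrable at infinity, so $\tau\beta^{(n)}(\tau)\to0$. Hence $\psi^{(n)}=\tau\beta^{(n)}+n\beta^{(n-1)}$ tends to $2\beta'(\infty)\ge0$ if $n=2$, and to $0$ if $n\ge3$. For odd $n\ge3$, $\psi^{(n)}$ is nondecreasing by \eqref{even}, and therefore nonpositive. Then $\psi''$ is nonincreasing, and therefore nonnegative. So $\psi''$ is completely monotone on $(\tau_0,\infty)$.

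\smallskip\noindent\textit{Step 3.}
Suppose $\tau_0>0$. By Step 2 and \eqref{ident}, $\tau^2\beta'$ is nonnegative and nondecreasing. So $\beta'$ is bounded near $\tau_0$, and $w$ extends to a positive $C^1$ function on $[\tau_0,\infty)$.

Fix a nonnegative $\omega\in C_c^\infty(\real)$ with $\omega(0)=1$, and put $r_0=d/\tau_0$. On $[\tau_0,\infty)$ define
\[
\zeta(\tau)=(\tau-\tau_0)^2\,\omega\big((\tau-\tau_0)/\varepsilon\big),\qquad\chi=\zeta'',\qquad G=\chi\,e^{r_0\tau}\tau^{-d/2}/w,
\]
and extend $G$ to an element of $C_c^1(0,\infty)$. Because $\zeta(\tau_0)=\zeta'(\tau_0)=0$, formula \eqref{Fzeta} holds with $n=2$. The proof of \eqref{pmp} therefore applies unchanged.

However, $\chi(\tau_0)=2$, so integration by parts now adds the boundary term $-2\tau_0r^{d/2}e^{-(r-r_0)\tau_0}$ to \eqref{thetachi}. Since $\int|\chi|=O(\varepsilon)$,
\[
S_G(r_0)=2\tau_0\big(r_0\tau_0-\tfrac d2\big)+O(\varepsilon)=\tau_0d+O(\varepsilon).
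\]
This contradicts \eqref{pmp} for small $\varepsilon$. Hence $\tau_0=0$, and (S.2) holds.
\end{proof}

\end{document}
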